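# Sharp Rates for Variational Inference with Shrinkage Priors at the Limit of Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Song and Cheng (2020) proved that variational Bayes (VB) with a Student-$t$ prior is nearly optimal in sparse regression. They assume polynomially bounded signals and a fixed lower bound on sparse eigenvalues of order much larger than the sparsity $s$. We determine the rate when signals are arbitrary and only the eigenvalue $\lambda$ of order $2s$ is controlled. The minimax squared error is then of order $s\log p/(n\lambda)$. For their prior, the worst-case squared error of VB has order $s\log p/(n\lambda^2)$ while $\lambda\log p$ is large, and jumps to $se^{\Theta(1/\lambda)}/n$ once $\lambda\log p$ is small. The best admissible prior scale gives $s(\lambda^{-3/2}\log p+\lambda^{-2})/n$. We also prove a lower bound of order $s/(n\lambda^2)$ for the exact posterior of every prior chosen without knowledge of the design and the exact sparsity.

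## 1 INTRODUCTION

A regression vector with $s$ nonzero entries is identifiable when every $2s$ columns of the design are linearly independent. The quantitative form of this requirement, a lower bound $\lambda$ on the sparse eigenvalue of order $2s$, is all that best subset selection needs (Raskutti et al., 2011).

Bayesian theory asks for more. For shrinkage priors, Song and Liang (2017) and Bai et al. (2020) control eigenvalues of order $\bar p$ with $\bar p/s\to\infty$, and they bound the signal. For spike-and-slab priors, Castillo et al. (2015) combine a compatibility condition with an order $(2+\varepsilon)s$, where $\varepsilon>0$ depends on the prior and the design. Gao et al. (2020) use order $(2+\varepsilon)s$ with a prior built from the design. The variational results of Ray and Szabó (2022) use a diverging multiple of $s$. Those of Huang et al. (2026) use a fixed multiple larger than two, together with a bound on the signal.

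The behavior at order $2s$ is better understood for noiseless recovery. There, $\ell_q$ minimization succeeds if $q$ is small enough in terms of the restricted isometry constants, and can fail otherwise (Foucart and Lai, 2009; Davies and Gribonval, 2009). With noise, ill-conditioning is known to harm local minima of separable penalties in prediction (Zhang et al., 2017) and the Lasso in estimation (Pathak and Ma, 2024). These results do not cover posterior distributions or the global optimum of a variational objective.

In this work, we show how far the theorem of Bai et al. (2020) can be extended. It holds with $\bar p=2s$ and with no bound on the signal. Its dependence on $\lambda$, however, is not minimax, and the procedure breaks down at $\lambda\asymp1/\log p$. We give matching upper and lower bounds for each admissible prior scale. We then show that, for small $\lambda$, no exact posterior with a design-independent prior improves on the tuned Student-$t$ VB. To our knowledge, both the rates and this last lower bound are new.

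## 2 PRELIMINARIES

### 2.1 High-dimensional Regression

We observe
$$Y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
where $X$ is a fixed $n\times p$ matrix and $\sigma$ is known. The vector $\beta^0$ is $s$-sparse, meaning that $\|\beta^0\|_0\le s$, and $2\le 2s\le p$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Condition 2.1.** Every column satisfies $\|X_j\|^2\le n$, and $\|Xh\|^2\ge n\lambda\|h\|^2$ for every $2s$-sparse $h$.

Let $\mathcal X(s,\lambda)$ be the set of such designs, where $\lambda\in(0,1]$ may depend on $n$. Our benchmark is a routine application of the method of Lepski (1990).

**Proposition 2.1.** There is an estimator $\tilde\beta$, using neither $s$ nor $\lambda$, such that for every $X\in\mathcal X(s,\lambda)$ and every $s$-sparse $\beta^0$, with probability at least $1-2/p$,
$$\|\tilde\beta-\beta^0\|^2\le C\,\frac{\sigma^2s\log p}{n\lambda}.$$

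**Remark:** Under Condition 3.2 below, this is the minimax order. The lower bound follows from Raskutti et al. (2011), applied to the design of Example 1.

### 2.2 Student-$t$ Prior and Variational Inference

**Prior Distribution.** As in Bai et al. (2020), the coefficients are independent Student-$t$ variables with $\nu=2a_0>2$ degrees of freedom and scale $\sqrt{b_n/a_0}$. Put
$$\tau^2=\frac{nb_n}{a_0\sigma^2},\qquad L=\nu\log(1/\tau).$$
Up to a constant factor, $e^{-L}$ is the prior probability that a coefficient exceeds $\sigma/\sqrt n$.

**Variational Inference.** The family $\mathcal Q$ consists of all products of Student-$t$ laws, with free locations, scales and degrees of freedom. The negative ELBO is
$$\Omega(q)=-\mathbb E_q\log p(Y\mid\beta)+\mathrm{KL}(q\|\pi).$$
Since the infimum need not be attained, $\hat q$ denotes any measurable choice with $\Omega(\hat q)\le\inf_{\mathcal Q}\Omega+\tau^2$. This includes the exact minimizer studied in the theory of Bai et al. (2020).

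## 3 THEORETICAL RESULTS

Fix $\nu>2$ and $\delta\in(0,1]$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\nu,\delta)$.

**Condition 3.1.** $L\ge\max\{(2+\delta)\log p,\ \log(1/\lambda),\ L_0\}$ and $p\tau^2L\le1$, where $L_0=L_0(\nu,\delta)$ is large.

**Remark:** Bai et al. (2020) require that $b_n/a_0$ exceed a fixed negative power of $p\vee n$ and be of smaller order than $s\log(p\vee n)/[np^{2+1/a_0}(p\vee n)^{\delta'/a_0}]$, for some $\delta'>0$. For fixed $\sigma$ and large $n$, this gives $L\ge(a_0+1)\log p$, $L\asymp\log(p\vee n)$ and $p\tau^2L\to0$. All of their priors are therefore covered whenever $\lambda\ge e^{-L}$.

The rate is described by
$$\mathcal R_c=\frac L\lambda+\frac{\log^2p}{L\lambda^2}+e^{c/\lambda}\,1\{\lambda L<c\}.$$

**Theorem 3.1.** Assume Condition 3.1. For every $X\in\mathcal X(s,\lambda)$ and every $s$-sparse $\beta^0$, with probability at least $1-e^{2-\delta L/12}$,
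$$\int\|\beta-\beta^0\|^2\,d\hat q(\beta)\le C\,\frac{\sigma^2s}{n}\,\mathcal R_C .$$

**Remark:** For fixed $\lambda$, Markov's inequality gives the contraction theorem of Bai et al. (2020) with $\bar p=2s$. Their condition $\log\max_j|\beta_j^0|=O(\log(p\vee n))$ is not needed.

The lower bounds require enough room to build the designs.

**Condition 3.2.** For a sufficiently large constant $M$, we have $\lambda\le1/M$, $M/\lambda\le s\le p^{1/3}$ and $n\ge Ms\log p/\lambda$.

The last inequality says that the benchmark error is small. Dimensions $p\gg n$ are allowed.

**Theorem 3.2.** Assume Conditions 3.1 and 3.2. There exist $X\in\mathcal X(s,\lambda)$, with all columns of norm $\sqrt n$, and an $s$-sparse $\beta^0$ such that, with probability at least $1-Ce^{-cs}$,
$$\hat q\Big(\|\beta-\beta^0\|^2\ge c\,\frac{\sigma^2s}{n}\,\mathcal R_c\Big)\ge\frac12 .$$
The squared error of the mean of $\hat q$ obeys the same lower bound.

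Together, the two theorems determine the worst-case squared error of $\hat q$.

**Corollary 3.1.** Assume Condition 3.2.

(i) Let $p\ge n$ and use a prior of Bai et al. (2020), with constants now depending on that prior. If $\lambda\log p\ge C$, the worst-case squared error has order $\sigma^2s\log p/(n\lambda^2)$. If $\lambda\log p\le c$, it is $(\sigma^2s/n)\,e^{\Theta(1/\lambda)}$.

(ii) The smallest worst-case squared error over all scales satisfying Condition 3.1 has order
$$\frac{\sigma^2s}{n}\Big(\frac{\log p}{\lambda^{3/2}}+\frac1{\lambda^2}\Big).$$
It is attained at $L=C(\lambda^{-1/2}\log p+\lambda^{-1})$.

**Remark:** Take $\sigma=1$, $p=n^2$, $s=\lfloor\sqrt n\rfloor$ and $\lambda=a/\log p$. The minimax squared error has order $n^{-1/2}\log^2n$ for every fixed $a>0$. The error in (i) has order $n^{-1/2}\log^3n$ when $a$ is large, and exceeds $n$ when $a$ is small. The signals that cause this failure are polynomially bounded.

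The next theorem shows that exact sampling and a different prior cannot remove the term $\lambda^{-2}$.

**Theorem 3.3.** For every $\alpha\in(0,1)$ there are $c_\alpha,M_\alpha>0$ with the following property. Assume Condition 3.2 with $M\ge M_\alpha$, and put $\varepsilon_n^2=c_\alpha\sigma^2s/(n\lambda^2)$. For every probability measure $\Pi$ on $\mathbb R^p$, there exist an integer $m\in[s,2s]$, a design $X\in\mathcal X(m,\lambda)$ and an $m$-sparse $\beta^0$ with $\|\beta^0\|\le3\varepsilon_n$ such that
$$\mathbb E\,\Pi\big(\|\beta-\beta^0\|\le\varepsilon_n\mid X,Y\big)\le\alpha .$$

**Remark:** The prior may be hierarchical, may have atoms, and may depend on $n,p,\sigma,\lambda$ and $s$. Take $\sigma=1$, $p=n^2$, $s=\lfloor\sqrt n\rfloor$ and $\lambda=n^{-1/4}$. Every such posterior is then inconsistent along some sequence of designs and bounded signals, while $\tilde\beta$ has squared error $O(n^{-1/4}\log n)$. When $\lambda\le1/\log^2p$, the tuned VB posterior of Corollary 3.1(ii) attains the lower bound.

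## 4 EXAMPLES

Each term of $\mathcal R_c$ comes from one example. From now on we use standard units. We replace $X$ by $X/\sqrt n$ and $Y$ by $Y/\sigma$, and put $\theta=\sqrt n\beta/\sigma$. Then $Y=X\theta^0+\epsilon$, the columns have norm at most one, and the prior scale is $\tau$.

Under Condition 3.2, a scaled sign matrix $W$ with $\lfloor n/2\rfloor$ rows and $p$ columns can be chosen so that
$$\|h\|^2\le\|Wh\|^2\le2\|h\|^2\quad\text{for all $\lceil s/\lambda\rceil$-sparse }h\tag{1}$$
(Baraniuk et al., 2008, Theorem 5.2). Splitting the columns into groups of that size gives $\|W\|^2\le4p\lambda/s$. In $Wh_O$, the entries of $h$ outside $O$ are set to zero. Designs are padded with zero rows. In all three examples, $\theta^0$ equals $A>0$ on a set $S$ of size $s$ and vanishes elsewhere.

### 4.1 Example 1: Signals Below the Threshold

Take $X=\sqrt\lambda\,W$ and $A^2=L/(8\lambda)$. Fitting these signals costs more than it gains, which produces the term $L/\lambda$.

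### 4.2 Example 2: Nearly Duplicated Predictors

Given $r,t\ge1$ with $61r^2\lambda\le1$, put
$$k=\lceil60r^2\lambda s\rceil\le61r^2\lambda s,\qquad m=s+k,\qquad A=rt\sqrt{m/s}.$$
Choose disjoint groups $G_1,\dots,G_m\subseteq S^c$ of equal size, and let $g_i=\sum_{j\in G_i}h_j$. Write $x^\circ$ for the vector $x$ minus its average, and regard $h_S$ as an element of $\mathbb R^s$. Define
$$Xh=\Big(\sqrt{2\lambda}\Big\{\frac1{\sqrt s}\sum_{j\in S}h_j+\frac r{\sqrt m}\sum_{i\le m}g_i\Big\},\ \ \tfrac12h_S^\circ,\ \ \tfrac12g^\circ,\ \ \sqrt\lambda\,Wh_O\Big).\tag{2}$$
In the first three components, $\theta^0$ has the same image as any vector that puts the value $t$ on one member of each group.

For this example the groups have size $\lfloor\sqrt p\rfloor$, $O=S^c$, and
$$t=c_1\sqrt{\frac{\log p}\lambda},\qquad r^2=\frac{c_1^2\log p}{122(\nu+2)\lambda L},$$
with $c_1$ small. Choosing the best member of each group gains order $s\log p$ in log-likelihood, which pays for the $k$ extra coefficients. This is the redundancy that motivates the dilution priors of George (2010). It produces the term $\log^2p/(L\lambda^2)$.

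### 4.3 Example 3: A Longer Representation with Smaller Coefficients

Use (2) with groups of size one, and let $O$ be the complement of $S\cup G_1\cup\dots\cup G_m$. Let $r$ be a large constant and $t=e^{c_2/\lambda}$, with $c_2$ small. The polynomial tail rewards the smaller coefficients by about $(\nu+1)s\log r$. When $\lambda L$ is small, this exceeds the cost of the $k$ extra coefficients, which produces the exponential term.

## 5 DISCUSSION

The Student-$t$ VB posterior needs no assumption beyond Condition 2.1, but it depends on the conditioning more strongly than the minimax estimator does. Theorem 3.3 shows that the term $\lambda^{-2}$ is shared by all exact posteriors with design-independent priors.

We have not optimized constants, and we have not located the critical value of $\lambda L$. Theorems 3.1 and 3.2 concern the global variational optimum and say nothing about its computation. Theorem 3.3 uses columns of unequal length, as Condition 2.1 permits. Extending it to standardized columns or to general variational families is left open.

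# APPENDIX

## A DETAILED PROOFS

We work in standard units. Let $S$ be a set of size $s$ containing the support of $\theta^0$. Let $d_j=\|X_j\|\in[\sqrt\lambda,1]$, and let $H_U$ be the projection onto the span of the columns in $U$. Put
$$\ell(x)=\log(1+|x|),\qquad \psi_j(x)=\nu\ell(x)+\ell(d_jx).$$
The function $\psi_j$ is subadditive, and $(\nu+1)\ell(d_jx)\le\psi_j(x)\le(\nu+1)\ell(x)$. Define
$$\Lambda(\theta)=\tfrac12\|\epsilon\|^2-\tfrac12\|Y-X\theta\|^2,\qquad F(\theta)=-\Lambda(\theta)+\sum_{j:\theta_j\ne0}\{L+\psi_j(\theta_j)\}.$$

Mean-field VB is known to be a form of penalized regression (Kim et al., 2022). The first lemma identifies the penalty up to a constant per active coordinate.

**Lemma A.1.** Let $\hat\mu_j$ and $v_j$ be the means and variances of $\hat q$. Put $T=\{j:d_j|\hat\mu_j|\ge1\}$, and let $\mu$ equal $\hat\mu$ on $T$ and zero elsewhere. Under Condition 3.1, for all data:

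(a) $\|\hat\mu-\mu\|\le1$, $\ \max_{j\in T}d_j^2v_j\le C$ and $\sum_{j\notin T}d_j^2v_j\le C$.

(b) $F(\mu)\le F(\mu')+C(|T|+\|\mu'\|_0+1)$ for every $\mu'\in\mathbb R^p$.

**Proof.** A factor with infinite variance makes $\Omega$ infinite. Otherwise, up to an additive constant,
$$\Omega(q)=\tfrac12\|Y-X\mathbb E_q\theta\|^2+\sum_j\rho_j(q_j),\qquad\rho_j(q_j)=\tfrac12d_j^2\mathrm{Var}(q_j)+\mathrm{KL}(q_j\|\pi).$$
The prior density satisfies $-\log\pi(x)=L+\frac{\nu+1}2\log(\nu\tau^2+x^2)+c_\nu$, where $c_\nu$ depends only on $\nu$. Also $\rho_j(\pi)\le C\tau^2$. We need three more bounds.

First, consider the $t_\nu$ law with center $m$ and scale $a=\min(1/d_j,1+|m|)$. Jensen's inequality gives
$$\rho_j\le L+(\nu+1)\ell(m)-\log a+C\le L+\psi_j(m)+C.\tag{3}$$

Second, let $q_j$ be any Student-$t$ law with center $m\neq0$ and variance $v$. By symmetry and unimodality, its density is at most $1/|m|$ on $|x|\le|m|/2$. Hence $q_j(|x|\le y|m|)\le2y$ for all $y>0$, and $\mathbb E\log|x|\ge\log|m|-2$. Its entropy is at most $\frac12\log(2\pi ev)$. Since $u/2-\frac12\log u\ge u/4$,
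$$\rho_j(q_j)\ge L+\nu\log|m|+\log(d_j|m|)+d_j^2v/4-C.\tag{4}$$

Third, Pinsker's inequality on the half-line beyond $m$ gives
$$\rho_j(q_j)\ge c\min(1,m^2/\tau^2).\tag{5}$$

Let $j\in T$. Then (4) gives $\rho_j(\hat q_j)\ge L+\psi_j(\mu_j)+d_j^2v_j/4-C$. Comparison with (3) at the same center gives $d_j^2v_j\le C$.

Let $j\notin T$, $m=\hat\mu_j$ and $z=X_j^\top(Y-X\hat\mu+X_jm)/d_j$. The part of $\Omega(\hat q)$ that depends on the $j$th factor is
$$\tfrac12d_j^2m^2-zd_jm+\rho_j(\hat q_j)\ge-|z|.$$
The factor in (3) with center $z/d_j$ makes this part at most $-z^2/2+C(L+|z|)$, because $\log(1/d_j)\le L/2$. Thus $|z|\le C\sqrt L$. Comparison with the factor $\pi$ now gives
$$\rho_j(\hat q_j)\le C\sqrt L\,d_j|m|+C\tau^2.\tag{6}$$
The right side is at most $C\sqrt L$, so (4) forces $d_j|m|\le e^{-L/(2\nu+2)}$. The right side of (6) is then smaller than the constant in (5), which gives $|m|\le\tau$. Combining (5) and (6) once more,
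$$|m|\le C\tau^2\sqrt L,\qquad\rho_j(\hat q_j)\le C\tau^2L.$$
Since $p\tau^2L\le1$, we obtain $\|\hat\mu-\mu\|_1\le C/\sqrt L$ and part (a).

For $j\notin T$ we also have $|X_j^\top(Y-X\hat\mu)|\le C\sqrt L$. Hence $\|Y-X\mu\|^2\le\|Y-X\hat\mu\|^2+C$. To get (b), compare $\hat q$ with the product that uses (3) on the support of $\mu'$ and $\pi$ elsewhere. ∎

The next lemma describes the directions that the design nearly annihilates. It refines Maurey's sparsification argument, as used in the transfer principle of Oliveira (2013). Write
$$\Delta(h)=\sum_{j\in S}\ell(h_j)-\sum_{j\notin S}\ell(d_jh_j).$$

**Lemma A.2.** Assume Condition 2.1 and $\lambda\|h\|^2>2\|Xh\|^2$. Put $k_0=|S\cup\operatorname{supp}h|-2s$. There are $t,V>0$ such that
$$\lambda\|h\|^2\le4Vt^2,\qquad \tfrac25\lambda s\le V\le\min(k_0,2s),\qquad\Delta(h)\le V\{6/\lambda-\ell(t)\}.$$
Moreover, at most $2k_0$ indices of $S\cup\operatorname{supp}h$ have $|h_j|<t/2$.

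**Proof.** The vector $h$ has more than $2s$ nonzero entries. So there is $t>0$ such that the numbers $w_j=\min(1,d_j|h_j|/t)$ sum to $2s$. Put $V=\sum_jw_j(1-w_j)\le 2s$. The sum of $1-w_j$ over $S\cup\operatorname{supp}h$ equals $k_0$. This gives $V\le k_0$ and the last assertion.

We round $w$ by the pivotal method of Deville and Tillé (1998). As long as some coordinate is fractional, there are two such coordinates, say $i$ and $j$. Add $\xi(e_i-e_j)$, where $\xi$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. This martingale stops at some $B\in\{0,1\}^p$ with $2s$ ones and $\mathbb EB=w$. Its increments are orthogonal, and $\|a_i-a_j\|^2\le2\|a_i\|^2+2\|a_j\|^2$. Therefore, for any vectors $a_j$,
$$\mathbb E\Big\|\sum_j(B_j-w_j)a_j\Big\|^2\le2\sum_jw_j(1-w_j)\|a_j\|^2.$$
Put $\tilde h_j=B_jh_j/w_j$ and $a_j=X_jh_j/w_j$, with $0/0=0$. Then $\tilde h$ is $2s$-sparse with mean $h$, and $\|a_j\|=t$ whenever $0<w_j<1$. Hence
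$$\lambda\|h\|^2\le\lambda\mathbb E\|\tilde h\|^2\le\mathbb E\|X\tilde h\|^2\le\|Xh\|^2+2Vt^2 .$$
This proves the first inequality. It follows that $2s=V+\sum_jw_j^2\le V+\|h\|^2/t^2\le5V/\lambda$.

To bound $\Delta$, we use
$$\ell(wt)-w\ell(t)\ge w(1-w)\{\ell(t)-2\},\qquad0\le w\le1.$$
The left side is concave in $w$ and nonnegative, so we may assume $\ell(t)>2$. For $w\ge1/2$, it is at least $(1-w)\ell(t)+\log w\ge(1-w)\{\ell(t)-2\}$. For $w\le1/2$, concavity then gives the lower bound $w\{\ell(t)-2\}$.

For $j\notin S$, apply this inequality to $\ell(d_jh_j)\ge\ell(w_jt)$. For $j\in S$, use $\ell(h_j)\le\ell(t)+h_j^2/t^2$. Since $\sum_{j\notin S}w_j=s+\sum_{j\in S}(1-w_j)$,
$$\Delta(h)\le\|h\|^2/t^2-V\{\ell(t)-2\}\le V\{6/\lambda-\ell(t)\}.\qquad∎$$

**Lemma A.3.** Let $\eta=\delta/12$ and $x>0$. For each $J\subseteq\{1,\dots,p\}$, let $T_J$ be a nonrandom set of at most $2s$ indices, with $T_\emptyset=\emptyset$. With probability at least $1-e^{2-x}$, for all index sets $J,U$ and all $\theta$ supported in $S\cup T_J\cup U$,
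$$\Lambda(\theta)\le\min\Big\{Q,\ \tfrac43Q-\tfrac18\|X(\theta-\theta^0)\|^2\Big\},$$
where $Q=(1+\eta)\{(|J|+|U|)\log p+x\}+C(s+|U|)$.

**Proof.** Chernoff's bound gives
$$\mathbb P\Big(\tfrac12\chi^2_D>(1+\eta)\big\{y+\tfrac D2\log(1+1/\eta)\big\}\Big)\le e^{-y}.\tag{7}$$
Take $y=(|J|+|U|)\log p+x$ and note that $\sum_Jp^{-|J|}\le e$. A union bound gives $\frac12\|H_{S\cup T_J\cup U}\epsilon\|^2\le Q$ for all $J,U$. With $u=\|X(\theta-\theta^0)\|$, we then have $\Lambda(\theta)\le u\sqrt{2Q}-u^2/2$, which implies both bounds. ∎

**Proof of Theorem 3.1**

Let $C_1=C_1(\delta)$ be a large constant. Suppose that $|J|=2k'$ with $1\le k'<s$, and that there is a vector $\mu^J$ with
$$\|\mu^J\|_0=s+k',\qquad J\subseteq\operatorname{supp}\mu^J,\qquad\|X(\mu^J-\theta^0)\|^2\le C_1s\log p.$$
Fix one such vector and let $T_J$ be its support. For all other $J$, let $T_J=\emptyset$. These sets do not depend on $\epsilon$. We work on the event of Lemma A.3 with $x=\eta L$. Condition 3.1 gives
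$$2\log p\le(1-4\eta)L,\qquad\tfrac43(1+\eta)\log p\le\tfrac34L.\tag{8}$$

Put $h=\mu-\theta^0$ and $k=|T|-s$. By Lemma A.1(a), $v_j\le C/\lambda$ on $T\cap S$ and $v_j\le Ch_j^2$ on $T\setminus S$. The remaining variances sum to at most $C/\lambda$. Thus
$$\mathbb E_{\hat q}\|\theta-\theta^0\|^2\le C(\|h\|^2+s/\lambda),$$
and it suffices to bound $\|h\|^2$. Lemma A.1(b) with $\mu'=\theta^0$ and the subadditivity of $\psi_j$ give
$$-\Lambda(\mu)+Lk\le(\nu+1)\Delta(h)+C(s+|T|).\tag{9}$$

i) Suppose that $\lambda\|h\|^2\le2\|Xh\|^2$. Then $\Delta(h)\le\sqrt s\|h\|\le\sqrt{2s/\lambda}\,\|Xh\|$. Apply Lemma A.3 with $J=\emptyset$ and $U=T$. By (8) and (9),
$$\tfrac18\|Xh\|^2+\tfrac14L|T|\le CsL+C|T|+C\sqrt{s/\lambda}\,\|Xh\|.$$
Hence $\|h\|^2\le Cs(L/\lambda+\lambda^{-2})\le Cs\mathcal R_C$.

ii) Suppose that $\lambda\|h\|^2>2\|Xh\|^2$, and take $t$ and $V$ from Lemma A.2. Here $k_0=k-|S\cap T|$, so $V\le k$ and $k\ge1$. Let $C_0$ be a large constant. If both $\lambda L<C_0$ and $\ell(t)<C_0/\lambda$, then $\|h\|^2\le8se^{2C_0/\lambda}/\lambda$, which suffices.

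Assume instead that $\lambda L\ge C_0$ or $\ell(t)\ge C_0/\lambda$. Recall that $s\le5V/(2\lambda)$. For any fixed $C'$, once $C_0$ and $L_0$ are large,
$$(\nu+1)\Delta(h)+C'(s+k)\le V\{C''/\lambda-(\nu+1)\ell(t)\}+C'k\le\eta Lk.$$
By (9), we may therefore assume that
$$\Lambda(\mu)\ge(1-\eta)Lk+C_2(s+k),\tag{10}$$
where $C_2$ is twice the constant in Lemma A.3.

Suppose that $U\subseteq T\subseteq T_J\cup U$. Lemma A.3 and (10) give $(|J|+|U|)\log p\ge(1-3\eta)Lk$. By (8),
$$(|J|+|U|-2k)\log p\ge\eta Lk.\tag{11}$$
The choice $J=\emptyset$, $U=T$ shows that $k<s$. With the same choice, the second bound of Lemma A.3 and (10) give
$$\tfrac18\|Xh\|^2\le\tfrac43(1+\eta)(2s\log p+\eta L)+Cs-(1-\eta)L\le\tfrac18C_1s\log p.$$
This fixes $C_1$, since the constant in Lemma A.3 does not depend on the sets $T_J$.

Now let $J$ index the $2k$ smallest values of $|\mu_j|$ on $T$. At most $|S\cap T|+2k_0\le2k$ indices of $T$ have $|\mu_j|<t/2$. So $|\mu_j|\ge t/2$ on $T\setminus J$.

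The vector $\mu$ itself meets the requirements on $\mu^J$, so $\mu^J$ is defined. The supports of $\mu$ and $\mu^J$ have size $s+k$ and share $J$. Hence $\mu-\mu^J$ is $2s$-sparse. With $U=T\setminus T_J$, Condition 2.1 gives
$$|U|t^2/4\le\|\mu-\mu^J\|^2\le4C_1s\log p/\lambda .$$
On the other hand, (11) gives $|U|\ge\eta Lk/\log p$. Therefore
$$\|h\|^2\le\frac{4kt^2}\lambda\le\frac{64C_1}\eta\cdot\frac{s\log^2p}{L\lambda^2}.\qquad∎$$

The next lemma verifies Condition 2.1 for the designs in the lower bounds. Null vectors that are flat on blocks also underlie the noiseless examples of Davies and Gribonval (2009).

**Lemma A.4.** Let $1\le k\le m$. Let $S_1,\dots,S_I$ be disjoint sets, one of size $m$ and the others of size at least $m+k$. Let $u_i$ have entries $\pm|S_i|^{-1/2}$ on $S_i$ and vanish elsewhere, and let $1\le r_i\le r$. For every $2m$-sparse $h$ supported in $\bigcup_iS_i$, with $t_i=u_i^\top h$,
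$$\|h\|^2\le2\Big(\sum_ir_it_i\Big)^2+\frac{15r^2m}k\sum_i\big(\|h_{S_i}\|^2-t_i^2\big).$$

**Proof.** Let $\phi_i$ be the fraction of $S_i$ on which $h$ is nonzero. Then $t_i^2\le\phi_i\|h_{S_i}\|^2$ and $\sum_i\phi_i\le2$. Relabel so that $\phi_1$ is the largest. For $i>1$ we have $\phi_i(2m+k)\le2m$, so $1-\phi_i\ge k/(3m)$. Hence
$$E:=\sum_{i>1}\|h_{S_i}\|^2\le\frac{3m}k\sum_{i>1}\big(\|h_{S_i}\|^2-t_i^2\big).$$
Cauchy–Schwarz gives $|t_1|\le|\sum_ir_it_i|+r\sqrt{2E}$. Insert these two bounds in $\|h\|^2=t_1^2+(\|h_{S_1}\|^2-t_1^2)+E$. ∎

**Proof of Theorem 3.2**

For each example we assume that $h=\mu-\theta^0$ satisfies $\|h\|\le A\sqrt s/3$, and derive a contradiction. Lemma A.1(a) then gives $\|\hat\mu-\theta^0\|\ge A\sqrt s/4$. Since $\hat q$ is symmetric about $\hat\mu$, at least half of its mass lies at this distance or more from $\theta^0$. The theorem follows by taking the example for the largest term of $\mathcal R_c$.

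Use Lemma A.3 with $x=s$, $J=\emptyset$ and $U=T\setminus S$. By (8), the penalty on $T\setminus S$ absorbs all terms proportional to $|U|$. Lemma A.1(b) therefore gives, for every $2s$-sparse $\mu'$,
$$\tfrac18\|Xh\|^2+\sum_{j\in S\cap T}\{L+\psi_j(\mu_j)\}\le F(\mu')+Cs.\tag{12}$$

i) In Example 1, Condition 2.1 follows from (1). On the same event,
$$F(0)\le\|X\theta^0\|^2+\tfrac12\|H_S\epsilon\|^2\le sL/4+Cs.$$
Our assumption gives $|S\cap T|\ge8s/9$, which contradicts (12).

ii) Consider the design (2). Its squared column norms are at most $2\lambda r^2/s+1/4+2\lambda\le1$, and they are at least $1/8$ on $S$. If $h$ is $2s$-sparse, so is $(h_S,g)$. By Lemma A.4, the first three components of $Xh$ then have squared norm at least $\lambda(\|h_S\|^2+\|g\|^2)$. By (1), the last has squared norm at least $\lambda\|h_O\|^2$. So Condition 2.1 holds in Examples 2 and 3.

Return to $h=\mu-\theta^0$. The average of $\mu_S$ is at least $2A/3$. If $b$ entries of $\mu_S$ are below $A/3$, then $\|Xh\|^2\ge\|\mu_S^\circ\|^2/4\ge bA^2/36$. Each other entry has $\psi_j(\mu_j)\ge(\nu+1)\log A-C$. Provided that
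$$A^2/288\ge L+(\nu+1)\log A,\tag{13}$$
the left side of (12) is thus at least $s\{L+(\nu+1)\log A\}-Cs$.

Take $\mu'=t\sum_{i\le m}e_{j_i}$ with $j_i\in G_i$. Then
$$F(\mu')\le-\Lambda(\mu')+m\{L+(\nu+1)\log t\}+Cs.$$
Since $A\ge rt$, inequality (12) yields
$$\Lambda(\mu')+(\nu+1)s\log r\le61r^2\lambda s\{L+(\nu+1)\log t\}+C_3s,\tag{14}$$
where $C_3$ does not depend on $r$ or $t$. Note that $X(\mu'-\theta^0)=(0,0,0,\sqrt\lambda\,W\mu'_O)$.

iii) In Example 2 we may assume $L\le\lambda^{-1/2}\log p$, since otherwise the first term of $\mathcal R_c$ exceeds the second. Then $r^2\ge c\lambda^{-1/2}$ and
$$A^2\ge c\log^2p/(L\lambda^2)\ge cL/\lambda.$$
For large $M$, this gives $r\ge1$ and (13). Also $61r^2\lambda\le1$ and $0\le\log t\le L$.

Let $\epsilon_W$ be the noise in the rows of $W$, and let $j_i$ maximize $W_j^\top\epsilon_W$ over $G_i$. By (1), distinct columns of $W$ are at distance at least $\sqrt2$. Also by (1), $\Gamma=\sum_iW_{j_i}^\top\epsilon_W$ is a $\sqrt{2m}$-Lipschitz function of $\epsilon_W$.

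Sudakov's minoration gives $\mathbb E\Gamma\ge4c_1m\sqrt{\log p}$ for an absolute $c_1\in(0,1]$. Gaussian concentration then gives $\Gamma\ge2c_1m\sqrt{\log p}$ with probability at least $1-e^{-cs}$ (see Boucheron et al., 2013, for both tools). On this event,
$$\Lambda(\mu')\ge\sqrt\lambda\,t\,\Gamma-\lambda t^2m\ge c_1^2s\log p.$$
The right side of (14) is at most $\frac12c_1^2s\log p+C_3s$. This is a contradiction for large $M$.

iv) In Example 3, $\Lambda(\mu')=0$. Fix $r$ with $(\nu+1)\log r=C_3+1$, and then $c_2$ with $61r^2(\nu+2)c_2<1$. If $\lambda L<c_2$, then $A\ge t\ge e^L$. So (13) holds while (14) fails.

v) It remains to standardize the columns. The norms $d_j$ are constant on $S$ and on $\bigcup_iG_i$. Append two rows in which column $j$ is a planar vector of length $\sqrt{1-d_j^2}$. As directions, use the $s$th roots of unity on $S$ and the $m$th roots of unity on the groups, one root per group. Use any direction elsewhere. The new rows annihilate $\theta^0$ and each $\mu'$ above, and they can only increase $\|Xh\|$ and $d_j$. The preceding argument is therefore unchanged. ∎

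**Proof of Corollary 3.1**

For (i), substitute $L\asymp\log p$ in $\mathcal R_c$. For (ii), the first two terms of $\mathcal R_c$ sum to at least $2\lambda^{-3/2}\log p$. If $\lambda L\ge c$, the first term is at least $c\lambda^{-2}$. Otherwise the third is at least $c^2\lambda^{-2}/2$. The stated choice of $L$ satisfies Condition 3.1 and gives the matching upper bound. ∎

**Proof of Theorem 3.3**

We add ever sparser representations of one mean vector to the design. If the posterior always found the sparsest one, the log marginal likelihood would rise by order $s$ at each of about $1/\lambda$ steps. We show that the total available rise is smaller.

In this proof $c$ and $C$ are absolute constants. Let $\gamma\in(0,1)$ be small, and put
$$R=\gamma\sqrt s/\lambda,\qquad A=2R,\qquad\omega=4e^{12},\qquad\kappa=1/(4\omega).$$
Take $M$ so large that $\lambda\le\gamma^2/\omega^2$. All true vectors below have norm at most $3R$. Conditioning $\Pi$ on $\{\|\theta\|\le4R\}$ can only increase the posterior mass of their $R$-neighborhoods. We therefore assume that $\Pi$ is supported in this ball. If the ball has prior mass zero, any pair constructed in i) proves the claim.

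Changing signs of columns of $W$ preserves (1). By averaging over these signs, we may assume that $\int\|W\theta\|^2d\Pi\le32R^2$.

i) *The designs.* Put $k=\lceil120\lambda s/\kappa^2\rceil$, $I=\lfloor s/k\rfloor$ and $m_i=2s-ik$ for $1\le i\le I$. For large $M$ we have $c/\lambda\le I\le1/\lambda$ and $s\le m_i\le2s$. Moreover, $1+\sum_im_i\le\min(n,p)/2$.

Draw sets $S_1,\dots,S_I$ in turn, with $S_i$ uniform among the $m_i$-subsets of $O_{i-1}=(S_1\cup\dots\cup S_{i-1})^c$. Let $u_i$ have independent uniform entries $\pm m_i^{-1/2}$ on $S_i$ and vanish elsewhere. Let the $m_i-1$ rows of $P_i$ be an orthonormal basis of the vectors supported in $S_i$ and orthogonal to $u_i$. For $0\le i\le I$, define
$$X^{(i)}h=\Big(3\sqrt\lambda\,Wh_{O_i},\ \ 3\sqrt\lambda\sum_{l\le i}u_l^\top h,\ \ \kappa P_1h,\dots,\kappa P_ih,\ 0\Big).$$
Call the second component the link row. For $i\ge1$ and $z\in\mathbb R^{m_i-1}$, obtain $X^{(i,z)}$ from $X^{(i)}$ by replacing $\kappa P_ih$ with $\frac12(P_ih-z\,u_i^\top h/A)$. Put $\theta^{(i,z)}=Au_i+P_i^\top z$.

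Then $X^{(i,z)}\theta^{(i,z)}=f$, where $f$ equals $3\sqrt\lambda A$ in the link row and zero elsewhere. So the same data $Y=f+\epsilon$ serve for all these pairs.

By (1) and Lemma A.4, $\|X^{(i,0)}h\|^2\ge4\lambda\|h\|^2$ for every $2m_i$-sparse $h$. The squared column norms of $X^{(i,0)}$ are at most $1/4+18\lambda$. If $\|z\|\le A\sqrt\lambda$, then $\|X^{(i,z)}-X^{(i,0)}\|\le\sqrt\lambda/2$. In that case $X^{(i,z)}$ satisfies Condition 2.1 with sparsity $m_i$, and $\|\theta^{(i,z)}\|\le3R$.

We draw $z\sim\mathcal N(0,\omega^2I_{m_i-1})$ independently. Since $\mathbb E\|z\|^2\le A^2\lambda/2$, the pair is admissible with probability at least $1/2$.

Let $Z_i$ and $Z_{i,z}$ be the values of $\int e^{\Lambda(\theta)}d\Pi$ under $X^{(i)}$ and $X^{(i,z)}$. Expectations now include the random design. Since $\mathbb EZ_I=1$, two applications of Jensen's inequality give
$$\mathbb E\log Z_I\le0,\qquad\mathbb E\log Z_0\ge-\tfrac12\int\|X^{(0)}\theta-f\|^2d\Pi\ge-C\lambda R^2.\tag{15}$$

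ii) *A new block costs little.* We claim that
$$\mathbb E\big(\log(Z_{i-1}/Z_i)\big)_++\mathbb E\big(\log(Z_{i-1}/Z_{i,z})\big)_+\le C\gamma s.\tag{16}$$
Let $D$ be either $X^{(i)}-X^{(i-1)}$ or $X^{(i,z)}-X^{(i-1)}$. By Jensen's inequality, the corresponding log ratio is at most the average of
$$|\langle Y-X^{(i-1)}\theta,D\theta\rangle|+\tfrac12\|D\theta\|^2$$
under the posterior for $X^{(i-1)}$. This posterior depends only on $\epsilon$ and the earlier blocks. Fix these and a vector $\theta$ with $\|\theta\|\le4R$. Let $\mathbb E'$ denote the average over $(S_i,u_i,z)$.

Each index lies in $S_i$ with probability at most $4s/p$, and $R^2\le\gamma^2p$ by Condition 3.2. Hence
$$\mathbb E'\|\theta_{S_i}\|^2\le64\gamma^2s,\qquad\mathbb E'(u_i^\top\theta)^2\le64\gamma^2,\qquad\mathbb E'\|D\theta\|^2\le C\gamma^2s.$$
The inner product has three parts. We bound the $\mathbb E'$-average of the absolute value of each.

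- In the rows of block $i$, the residual is a standard Gaussian vector $y\in\mathbb R^{m_i-1}$. This part contributes at most $C\gamma\sqrt s\,\|y\|$.
- In the link row, the residual is at most $|\epsilon_0|+3\sqrt\lambda(A+4R\sqrt I)\le|\epsilon_0|+18R$ in absolute value, where $\epsilon_0$ is the noise in that row. This part contributes at most $C\gamma\sqrt\lambda(|\epsilon_0|+R)$, and $\sqrt\lambda R\le s$.
- In the rows of $W$, the residual is $e=\epsilon_W-3\sqrt\lambda W\theta_{O_{i-1}}$. This part contributes at most
$$3\sqrt\lambda\,\frac{4s}p\,\|\theta\|\,\|W^\top e\|\le\frac{CsR}p\|W^\top\epsilon_W\|+\frac{C\lambda sR^2}p\|W\|^2 .$$

These bounds are uniform in $\theta$. We have $\mathbb E\|W^\top\epsilon_W\|\le\sqrt{2p}$, $\|W\|^2\le4p\lambda/s$ and $\lambda^2R^2=\gamma^2s$. So each part has expectation at most $C\gamma s$, which proves (16).

Telescoping with (15) and (16) gives
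$$\sum_{i\le I}\mathbb E\big(\log(Z_i/Z_{i-1})\big)_+\le C\lambda R^2+C\gamma sI.$$
Since $I\ge c/\lambda$, we can fix an index $i$ with
$$\mathbb E\big(\log(Z_i/Z_{i-1})\big)_+\le C\gamma s.\tag{17}$$

iii) *The neighborhood of the truth contributes little.* Let $Z^*_{i,z}$ be the part of the integral $Z_{i,z}$ that comes from the slab $\{|u_i^\top\theta-A|\le R\}$. This slab does not depend on $z$, and it contains the ball of radius $R$ around $\theta^{(i,z)}$.

Fix $\theta$ in the slab. Put $x=P_i\theta$, $t=u_i^\top\theta/A\in[1/2,3/2]$, $d=m_i-1$ and $v=1+t^2\omega^2/4\in[\omega^2/16,\omega^2]$. The designs $X^{(i,z)}$ and $X^{(i)}$ differ only in block $i$. The ratio of their likelihoods at $\theta$, averaged over $z$, is
$$\mathbb E_z\exp\Big\{\frac{\|y-\kappa x\|^2}2-\frac{\|y-x/2+tz/2\|^2}2\Big\}=v^{-d/2}\exp\Big\{\frac{\|y-\kappa x\|^2}2-\frac{\|y-x/2\|^2}{2v}\Big\}.$$
We have $\frac12\|y-\kappa x\|^2\le\|y\|^2+\kappa^2\|x\|^2$ and $\|y-x/2\|^2\ge\|x\|^2/8-\|y\|^2$. Since $\kappa^2\le1/(16v)$, the ratio is at most $e^{-12d+2\|y\|^2}$.

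By Chebyshev's inequality, $\|y\|^2\le2d$ with probability at least $1-4/s$. On this event, $\mathbb E_zZ^*_{i,z}\le e^{-4s}Z_i$. Markov's inequality gives
$$\mathbb P(Z^*_{i,z}>e^{-3s}Z_i)\le e^{-s}+4/s.\tag{18}$$

iv) *Conclusion.* By (16), (17) and (18), outside an event of probability $C\gamma+C/s$,
$$Z^*_{i,z}\le e^{-3s}Z_i\le e^{-2s}Z_{i-1}\le e^{-s}Z_{i,z}.$$
Under $X^{(i,z)}$, the posterior mass of the ball of radius $R$ around $\theta^{(i,z)}$ is at most $Z^*_{i,z}/Z_{i,z}$. Its expectation is therefore at most $C\gamma+C/s$.

The pair is admissible with probability at least $1/2$. Hence some admissible realization has expected posterior mass, over $\epsilon$ alone, at most $2C\gamma+2C/s$. Choose $\gamma$ and then $M_\alpha$ to make this at most $\alpha$, and set $c_\alpha=\gamma^2$. ∎

**Proof of Proposition 2.1**

Apply (7) with $\eta=1$ and $y=2|U|\log p$. With probability at least $1-2/p$, we have $\|H_U\epsilon\|^2\le C_*|U|\log p$ for all $U$, where $C_*$ is absolute.

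Put $\mathrm{RSS}_m=\min_{\|\theta\|_0\le m}\|Y-X\theta\|^2$. Let $\hat m$ be the smallest $m$ such that $\mathrm{RSS}_m-\mathrm{RSS}_{m'}\le2C_*m'\log p$ for all $m'>m$. Let $\tilde\theta$ attain $\mathrm{RSS}_{\hat m}$.

On the event above, $\mathrm{RSS}_s\le\|\epsilon\|^2$ and $\mathrm{RSS}_{m'}\ge\|\epsilon\|^2-2C_*m'\log p$ for all $m'>s$. Hence $\hat m\le s$ and $\mathrm{RSS}_{\hat m}\le\|\epsilon\|^2+2C_*s\log p$. The vector $h=\tilde\theta-\theta^0$ is thus $2s$-sparse, and
$$\|Xh\|^2\le2\|Xh\|\sqrt{2C_*s\log p}+2C_*s\log p.$$
It follows that $\lambda\|h\|^2\le\|Xh\|^2\le Cs\log p$. ∎
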